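# The Price of Order: Adversarial Generalization of Trainable Positional Encodings under Reordered Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a trainable positional encoding (PE) make a Transformer generalize worse under attack? We prove that it can, and identify attacks that cause the failure. For Transformers of fixed size with bounded weights, adversarial Rademacher complexity is bounded independently of the context length $t$ if the PE is frozen, or if the attack leaves tokens in place. Suppose instead that the attacker changes no demonstration but moves $k$ of them. When $k$ is a small constant fraction of $t$, one layer with a trainable PE has worst-case complexity at least $t^{1/100}/\sqrt m$ on $m\ge t^{1/30}$ prompts. At constant accuracy, we determine the sample complexity of uniform generalization up to a triple logarithm in the exponent. One layer needs $k^{\Omega(1/\log\log k)}$ prompts. At any fixed depth, $k^{O(\log\log\log k/\log\log k)}$ prompts suffice if training uses the budget $(1+\varepsilon)k$.

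## 1 Introduction

In-context learning (ICL) lets a Transformer solve a task from demonstrations placed in its prompt (Brown et al., 2020; Garg et al., 2022). Their order is usually irrelevant to the task, yet it can change the prediction substantially (Lu et al., 2022). In an unmasked Transformer, all dependence on order comes from the PE.

He and Xing (2025) asked what a fully trainable PE costs in generalization, with and without an adversary. They derived upper bounds on the Rademacher complexity (RC) and the adversarial Rademacher complexity (ARC) of a one-layer model. Their PE term grows under attack, and they suggest that disturbing positions may be more harmful than disturbing content. However, comparing upper bounds cannot establish a separation, and their attack never moves a token.

We study an attacker who only reorders demonstrations. Such an attack has no effect on a model without PE, so it isolates the cost of position. We make three contributions.

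First, we prove a polynomial separation. Reordering attacks make the ARC of a trainable PE grow polynomially in the context length (Theorem 4.2). This holds in the architecture of He and Xing with embedding dimension three. The growth disappears if the PE is frozen or the attack keeps tokens in place (Theorem 4.1).

Second, we show that the failure persists at constant accuracy. If $k$ demonstrations can be moved, a model can have zero robust loss on $k^{c/\log\log k}$ training prompts and constant robust risk, however small $k/t$ is (Theorem 4.3(a)).

Finally, we prove a nearly matching upper bound at every fixed depth, when the training budget exceeds the test budget by any fixed factor (Theorem 4.3(b)). The resulting sample complexity is larger than every power of $\log k$ and smaller than every power of $k$.

## 2 Related Works

**Generalization Bounds for Transformers.** Edelman et al. (2022) gave norm-based bounds logarithmic in $t$, and Trauger and Tewari (2024) removed the logarithm. Yang et al. (2026) and Dooley et al. (2026) study VC dimension. These works concern clean loss. The closest work to ours is He and Xing (2025), who treat Gaussian prompts and Frobenius-norm attacks. Our results are distribution-free.

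**Adversarial Generalization.** ARC was introduced by Khim and Loh (2018) and Yin et al. (2019). Xiao et al. (2024) gave ARC bounds for feedforward networks that match their clean counterparts. Montasser et al. (2019) constructed classes of VC dimension one whose robust losses have arbitrarily large VC dimension. We find a related phenomenon in a standard architecture and nearly determine its size.

**Sequence Alignment.** Our tools come partly from the study of edit distance. Andoni et al. (2010) combined trees of shifts with sampling, and proved a query lower bound of $2^{\Omega(\log n/\log\log n)}$ using nested shifts. A query lower bound does not supply the shattered set that we need. We obtain one from the sum-check protocol (Lund et al., 1992; Aaronson and Wigderson, 2009). Chen et al. (2019) earlier encoded interactive proofs in common-subsequence problems, and separator gadgets are standard there (Bringmann and Künnemann, 2015).

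Our upper bound uses the fact that alignments are nearly straight at most scales, an idea exploited by Mao and Rubinstein (2026). OpenAI (2026) gives an almost-linear-time approximation scheme for edit distance, and our Proposition 4.3 is a sampling analogue of that result. As we recall it, that scheme also couples a tree with online learning, and we claim no priority for this strategy. Our proof is self-contained. It uses optimistic exponential weights (Rakhlin and Sridharan, 2013) and multilevel Monte Carlo (Giles, 2008).

## 3 Preliminaries

### 3.1 ICL Task and Transformer Architecture

A prompt $X$ consists of demonstrations $z_i=(x_i,y_i)$, $i\le t$, and a query $z_q=(x_q,0)$, all in $[-1,1]^{d+1}$. Its target is $y\in[-1,1]$. Token $i$ is embedded as
$$h_i=z_iW_{\rm in}+P_i,\qquad P_i\in[-1,1]^{d_m}.$$
We call $P=(P_1,\dots,P_t)$ the *table*. Bounded rows put position and content on the same scale, as in the simulations of He and Xing.

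Each layer applies a fixed number of unmasked softmax heads, followed by a tokenwise map. This map may include residual connections and a feedforward network, and is Lipschitz on bounded sets jointly in its inputs and weights. The prediction $f_{\theta,P}(X)$ is a linear readout at the query. The vector $\theta$ contains all weights and the query row $P_q$, and ranges over a bounded set. Depth, width and weight bounds are fixed, and constants may depend on them.

Our lower bounds use the **basic model**, with $d=1$, $d_m=3$ and weight entries in $[-2,2]$:
$$f_{\theta,P}(X)=\operatorname{ReLU}\Big(\sum_i\operatorname{softmax}_i\big(h_qW_{QK}h_i^\top/\sqrt3\big)\,h_iW_V\Big)W_c .$$
The sum includes the query.

### 3.2 Attacks and Adversarial Loss

An attack assigns to each prompt a set $\mathcal A(X)$ of prompts. The adversarial loss is
$$\ell_{\mathcal A}(f;X,y)=\sup_{X'\in\mathcal A(X)}(f(X')-y)^2 .$$

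An **in-place attack** adds a perturbation and clips the tokens to the cube. The set of allowed perturbations may be any set invariant under permuting the $t$ demonstrations. This covers no attack, Frobenius balls of any radius, and replacement of any $k$ demonstrations.

The **reordering attack** $\mathcal A_k$ removes at most $k$ demonstrations and reinserts them anywhere. Equivalently, it produces $(z_{\pi(1)},\dots,z_{\pi(t)};z_q)$ with $\pi\in\Pi_k$. Here $\Pi_k$ is the set of permutations that are increasing on some set of at least $t-k$ positions.

### 3.3 Generalization Framework

With independent uniform signs $\epsilon_j$, the worst-case ARC is
$$\operatorname{Rad}_m(\mathcal A)=\sup_{(X_j,y_j)_{j\le m}}\mathbb E\sup_f\frac1m\sum_{j=1}^m\epsilon_j\,\ell_{\mathcal A}(f;X_j,y_j).$$
Let $R_{\mathcal A}$ be the adversarial risk under a distribution $\mathcal D$, and $\hat R_{\mathcal A}$ its empirical version on $m$ independent prompts. For a test attack $\mathcal A$ and a training attack $\mathcal A'$, put
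$$\operatorname{Gap}_m(\mathcal A,\mathcal A')=\sup_{\mathcal D}\mathbb E\sup_f\big(R_{\mathcal A}(f)-\hat R_{\mathcal A'}(f)\big).$$
For any loss class, symmetrization bounds the expected uniform gap by twice its RC (Shalev-Shwartz and Ben-David, 2014).

## 4 Main Results

### 4.1 ARC with Frozen PE or In-Place Attacks

We begin with an elementary baseline.

**Theorem 4.1 (Baseline bounds).** *For every architecture in Section 3.1, there are $C,c>0$, independent of $t$ and of the attack, such that:*

*(a) If the table is frozen, then $\operatorname{Rad}_m(\mathcal A)\le C/\sqrt m$ for every attack.*

*(b) If the table is trainable, then $\operatorname{Rad}_m(\mathcal A)\le Cm^{-c}$ for every in-place attack.*

*(c) If the table is trainable, then $\operatorname{Rad}_m(\mathcal A)\le C\sqrt{t/m}$ for every attack.*

Part (b) holds because an in-place attack interacts with the table only through the histogram of pairs $(z_i,P_i)$. A few sampled rows determine this histogram approximately. The proof is in Appendix B.1. From now on the table is trainable.

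### 4.2 ARC under Reordering

**Theorem 4.2 (Polynomial growth).** *Consider the basic model. Fix $\rho\in(0,1/6]$ and let $k=\lfloor\rho t\rfloor$.*

*(a) For all sufficiently large $t$ and all $m\ge t^{1/30}$,*
$$\operatorname{Rad}_m(\mathcal A_k)\ge\frac{t^{1/100}}{\sqrt m}.$$

*(b) For every $\varepsilon>0$ there is $c>0$ such that, for sufficiently large $t$ and all $m\le t^c$, both $\operatorname{Rad}_m(\mathcal A_k)$ and $\operatorname{Gap}_m(\mathcal A_k,\mathcal A_k)$ are at least $cm^{-\varepsilon}$.*

Thus a polynomial dependence on $t$, as in Theorem 4.1(c), is unavoidable. Part (b) rules out every length-independent polynomial rate. The proof passes through the following object.

**Definition 4.1 (Reordering code).** Let $k\le k'$. An *$(N,k,k',\xi)$-code* consists of a threshold $\tau\in[-1,1]$ and mean-zero vectors $u_j,v_T\in[-1,1]^t$, for $j\in[N]$ and $T\subseteq[N]$, such that
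$$j\in T\ \Rightarrow\ \max_{\pi\in\Pi_k}\frac{\langle v_T,u_j\circ\pi\rangle}t\ge\tau+\xi,\qquad j\notin T\ \Rightarrow\ \max_{\pi\in\Pi_{k'}}\frac{\langle v_T,u_j\circ\pi\rangle}t\le\tau .$$

**Lemma 4.1 (From codes to Transformers).** *If such a code exists, the basic model has the following properties.*

*(a) $\operatorname{Rad}_m(\mathcal A_k)\ge(\xi/8)\min\{1,\sqrt{N/m}\}$. Also $\operatorname{Gap}_m(\mathcal A_k,\mathcal A_{k'})\ge\xi/4$ for $m\le N/2$.*

*(b) There is a distribution of noiseless linear regression prompts such that every sample of size $m\le N/2$ admits a model with $\hat R_{\mathcal A_{k'}}=0$ and $R_{\mathcal A_k}\ge\xi^2/32$.*

**Proposition 4.1 (Codes of polynomial size).** *Let $p\ge7$ be prime and $\kappa=(p+1)^2/(p(p-6))$. There are $C,c>0$, depending only on $p$, with the following property. If $h\ge1$ and*
$$Ch^2\big(p^3(p+1)^2\big)^h\le k\le t/6,$$
*then a $(2^h,k,k,\xi)$-code exists with $\xi=c(k/t)h^{-4}\kappa^{-h}$.*

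In this code the table stores a set $T$ and the prompt stores an index $j$. A reordering acts as a prover who argues that $j\in T$, with displacements serving as messages. The proofs are in Appendices B.2 and B.3.

### 4.3 Sample Complexity under Reordering

**Theorem 4.3 (Nearly tight sample complexity).**

*(a) There are absolute constants $\gamma_0,\rho_0,c,k_0>0$ such that the following holds for the basic model whenever $k_0\le k\le k'\le\min\{k\log k,\rho_0t\}$. For some distribution of noiseless linear regression prompts, every sample of size*
$$m\le k^{c/\log\log k}$$
*admits a model with $\hat R_{\mathcal A_{k'}}=0$ and $R_{\mathcal A_k}\ge\gamma_0$.*

*(b) Fix any architecture in Section 3.1, $\gamma>0$ and $\alpha\in(1,2]$. There are $C,\rho,k_1>0$ such that, for $k_1\le k\le\rho t$, we have $\operatorname{Gap}_m(\mathcal A_k,\mathcal A_{\lfloor\alpha k\rfloor})\le\gamma$ whenever*
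$$m\ge k^{C\log\log\log k/\log\log k}.$$

Neither sample size involves $t$. The cost of a trainable table is governed by the number of demonstrations that can be moved. Part (a) follows from Lemma 4.1(b) and the next result.

**Proposition 4.2 (Codes of constant margin).** *Under the conditions of Theorem 4.3(a), an $(N,k,k',1/8)$-code exists with $N\ge2k^{c/\log\log k}$.*

For part (b), we show that few rows of the table approximately determine the value of the best attack. For an integer-valued step function $s$ and integers $a,b$, let $\operatorname{Var}(a,s,b)$ be the total variation of the sequence that starts at $a$, runs through the values of $s$, and ends at $b$.

**Proposition 4.3 (Estimating the best shift).** *Fix $\varepsilon>0$ and $C_0\ge1$. Let $k$ be sufficiently large, $1/C_0\le k\lambda_0\le C_0$ and $|a-b|\le2k$. For measurable $g:[0,1)\times\mathbb Z\to[0,1]$, put*
$$V=\sup_s\Big\{\int_0^1g(x,s(x))\,dx-\lambda_0\operatorname{Var}(a,s,b)\Big\}.$$
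*There is a random set of $k^{O(\log\log\log k/\log\log k)}$ points $x$, drawn independently of $g$, whose columns $g(x,\cdot)$ determine an estimate $\hat V$ with $\mathbb E|\hat V-V|\le\varepsilon$.*

Independence from $g$ matters, because the same sampled rows must serve every training prompt. The two propositions are proved in Appendices B.4 and B.5, and Theorem 4.3(b) in Appendix B.6.

## 5 Conclusion

For bounded Transformers, trainable positions and reordering attacks each permit length-independent generalization on their own. Together they produce polynomial ARC and an almost polynomial sample complexity at constant accuracy.

Several questions remain. The exponent of $t$ in the ARC lies between $1/100$ and $1/2$, and Theorem 4.3 leaves a triple logarithm in the exponent. Our lower bounds allow equal training and test budgets, but our subpolynomial upper bound needs $\alpha>1$. The lower bounds are asymptotic and use structured prompts rather than Gaussian ones. They concern uniform generalization, and do not show that every training algorithm fails.

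# Appendix

## A Useful Lemmas

We use the following classical facts.

- **Massart and Dudley.** A class of at most $e^Q$ uniformly bounded functions has RC $O(\sqrt{Q/m})$. So does a bounded class whose sup-norm covering numbers are at most $(C/\varepsilon)^Q$.
- **Marcinkiewicz–Zygmund.** For independent centered $Y_i$ and $q\ge2$, we have $\|\sum Y_i\|_q\le C\sqrt q\,(\sum\|Y_i\|_q^2)^{1/2}$.
- **Shapley–Folkman.** If $S_1,\dots,S_J\subset\mathbb R^n$, every point of $\operatorname{conv}(\sum S_j)$ is a sum of points of $\operatorname{conv}S_j$, all but at most $n$ of which lie in $S_j$.

**Lemma A.1 (Stability).** *The squared loss is bounded and is invariant under permuting the pairs $(z_i,P_i)$. For a fixed query and target, changing the other arguments changes it by at most*
$$C\Big(\|\theta-\theta'\|+\frac1t\sum_i\big(\|z_i-z_i'\|+\|P_i-P_i'\|\big)\Big).$$
*The bounds are independent of $t$. The same statements hold for the adversarial loss of any in-place attack.*

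*Proof.* Attention takes convex combinations, so hidden states and logits are bounded independently of $t$. Each head is therefore a ratio of averages of bounded Lipschitz functions, with denominator bounded below. If token $i$ has error $e_i$ before a layer, its error afterwards is at most $C(e_i+\bar e+\|\theta-\theta'\|)$, where $\bar e$ is the average error. Average over $i$ and induct on the layers. Invariance is immediate.

For in-place attacks, clipping and suprema preserve the Lipschitz bound, and the perturbation set is symmetric. ∎

**Lemma A.2 (Sampling bounds RC).** *Suppose every function $F$ in a bounded class has a bounded estimator $\hat F_\omega$ with $\mathbb E_\omega|\hat F_\omega-F|\le\eta$ pointwise. Suppose the seed $\omega$ is common to the class, and for each seed there are at most $e^Q$ distinct estimators. Then the RC is at most $\eta+C\sqrt{Q/m}$.*

*Proof.* Replace $F$ by $\mathbb E_\omega\hat F_\omega$, move this expectation outside the supremum, and apply Massart's bound. ∎

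For $s:[t]\to\mathbb Z$, write $\operatorname{Var}(s)=\operatorname{Var}(0,s,0)$. This is an even integer.

**Lemma A.3 (Reorderings and shifts).**

*(a) If $\pi$ is increasing on a set $K$ of size at least $t-k$, then $\pi(i)=i+s(i)$ on $K$ for some $s$ with $\operatorname{Var}(s)\le2k$.*

*(b) If $\operatorname{Var}(s)\le2k$, then some $\pi\in\Pi_k$ equals $i+s(i)$ outside at most $k$ positions.*

*Proof.* Adjoin fixed endpoints $0$ and $t+1$.

(a) Between consecutive points of $K$, the displacement changes by at most the number of positions skipped in the domain and in the range. These numbers total at most $2k$. Keep $s$ constant across each gap.

(b) The upward steps of $s$ total at most $k$. The running maximum of $i+s(i)$ goes from $0$ to at least $t+1$, and so skips at most $k$ values. At least $t-k$ values of $[t]$ are thus attained as strict records. Extend this increasing partial map to a permutation. ∎

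**Lemma A.4 (Multilevel averaging).** *Let $y_1,\dots,y_M\in[0,1]$ and $q\ge2$. Suppose each $y_c$ can be estimated with $L^q$ error $\varepsilon$ at cost $A\varepsilon^{-4}$, for every $\varepsilon\in(0,1]$. Then their mean can be estimated with $L^q$ error $\varepsilon$ at cost $CqA\varepsilon^{-4}$. The calls are chosen nonadaptively.*

*Proof.* Let $\hat y_c^{(j)}$ have error $2^{-j}$, with $\hat y_c^{(0)}=0$. Choose $J$ with $\varepsilon/4<2^{-J}\le\varepsilon/2$. For $1\le j\le J$, average $\lceil C'q\,8^{J-j}\rceil$ independent copies of $\hat y_c^{(j)}-\hat y_c^{(j-1)}$, with $c$ uniform. Add these averages.

The expectations telescope, so the bias is at most $2^{-J}$. Each difference has $L^q$ norm at most $3\cdot2^{-j}$. By Marcinkiewicz–Zygmund, the random error is
$$O\Big(C'^{-1/2}\sum_j2^{-j}8^{-(J-j)/2}\Big),$$
which is at most $2^{-J}$ for large $C'$. The cost is $O(qA\sum_j8^{J-j}16^j)=O(qA16^J)$. ∎

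## B Proofs

### B.1 Proof of Theorem 4.1

By Lemma A.1, every adversarial loss is Lipschitz in the parameters under the maximum norm. There are $O(1)$ trainable parameters in (a) and $O(t)$ in (c). Dudley's bound proves both.

For (b), round $\theta$, the demonstrations and the rows to an $\eta$-grid. This changes the loss by $O(\eta)$ and leaves $n_0=\eta^{-O(1)}$ types of pairs $(z_i,P_i)$. By Lemma A.1, the rounded loss is a function $\Phi$ of the histogram of types, and $\Phi$ is $O(1)$-Lipschitz in total variation distance. It depends otherwise only on the rounded $\theta$, the query and the target. Extend it to the simplex with the same Lipschitz constant.

Sampling $\lceil n_0/\eta^2\rceil$ positions estimates the histogram with expected error at most $\eta$. The resulting loss estimator is determined by the rounded $\theta$ and the rounded sampled rows. Lemma A.2 gives RC at most $O(\eta)+\eta^{-O(1)}/\sqrt m$. Take $\eta$ to be a small negative power of $m$. ∎

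### B.2 Proof of Lemma 4.1

Prompt $j$ has $x_i=u_j(i)$, $y_i=-x_i$, $x_q=1$ and target $-1$. Let $W_{\rm in}$ copy $x$ to the first coordinate. For $T\subseteq[N]$, set
$$P_i=\big(0,\log(1+v_T(i)/2),1\big),\qquad P_q=(-1,0,1).$$
Then $h_q=(0,0,1)$. Choose $W_{QK}$ so that the query's logit for each token is that token's second coordinate.

Since $v_T$ has mean zero, position $i$ receives weight $(1+v_T(i)/2)/(t+1)$. Since $u_j$ has mean zero, the attended first coordinate is $\langle v_T,u_j\circ\pi\rangle/(2(t+1))$. The third coordinate supplies a constant. So for either $b_0\in\{0,-1\}$, suitable $W_V,W_c$ give
$$f=b_0+\frac{t}{2(t+1)}\Big(\frac{\langle v_T,u_j\circ\pi\rangle}t-\tau\Big)_+ .$$

Take $b_0=0$. For $j\notin T$, the loss is exactly $1$ under both attacks. For $j\in T$, the $\mathcal A_k$-loss is at least $1+\xi/2$.

If $m\ge N$, repeat each prompt at least $\lfloor m/N\rfloor$ times, and let $T$ contain the prompts whose signs have positive sum. The positive part of each sum has mean at least $\sqrt{m/N}/4$. This gives the ARC bound. If $m<N$, use $m$ distinct prompts.

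For the gap, use the uniform distribution on the $N$ prompts and let $T$ be the unseen ones. They have mass at least $1/2$. The same choice with $b_0=-1$ gives training loss zero and risk at least $\frac12(\xi/4)^2$. ∎

### B.3 Proofs of Proposition 4.1 and Theorem 4.2

For $Q\in\mathbb Z^2$, define over $\mathbb F_p$
$$q_Q(r)=Q_1(r-\tfrac12)+Q_2(r^2-\tfrac12).$$
These are exactly the polynomials of degree at most two with $q(0)+q(1)=0$.

**Step 1: strings that test an inner product.** For $U,A\in\mathbb F_p^{2^\ell}$ and $a,b\in\mathbb F_p$, we build strings $\mathsf T_\ell(U,a)$ and $\mathsf X_\ell(A,b)$ whose lengths depend only on $\ell$. They satisfy:

- **(Y)** If $\langle U,A\rangle=b-a$, then $\mathsf T_\ell$ is a subsequence of $\mathsf X_\ell$.
- **(N)** Otherwise, every common subsequence omits at least $\mu_\ell$ symbols of $\mathsf T_\ell$.

Fix an integer $w\ge1$. Let $\mathsf T_0(U,a)$ be $w$ copies of the symbol $(U,a)$. Let $\mathsf X_0(A,b)$ contain $w$ copies of each symbol $(U',b-U'A)$, $U'\in\mathbb F_p$. Both properties hold with $\mu_0=w$.

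For the next level, split $U$ into halves $U_0,U_1$ and put $U(r)=(1-r)U_0+rU_1$. Define $A(r)$ likewise. For each $r\in\mathbb F_p$, let $\mathsf S_r$ be a run of $\mu_\ell$ copies of a fresh symbol. Concatenate the following blocks in lexicographic order:
$$\mathsf T_{\ell+1}(U,a)=\prod_{Q\in[p^2]^2}\ \prod_{r\in\mathbb F_p}\mathsf S_r\,\mathsf T_\ell\big(U(r),\tfrac a2+q_Q(r)\big)\,\mathsf S_r,$$
$$\mathsf X_{\ell+1}(A,b)=\prod_{Q'\in[p^2+p]^2}\ \prod_{r\in\mathbb F_p}\mathsf S_r\,\mathsf X_\ell\big(A(r),\tfrac b2+q_{Q'}(r)\big)\,\mathsf S_r .$$

Let $g(r)=\langle U(r),A(r)\rangle-(b-a)/2$. It has degree at most two, and $g(0)+g(1)=\langle U,A\rangle-(b-a)$. The inner strings of blocks $(Q,r)$ and $(Q',r)$ fall under (Y) exactly when
$$g(r)=q_{Q'-Q}(r).\tag{1}$$

If $\langle U,A\rangle=b-a$, then $g=q_\Delta$ for some $\Delta\in\{0,\dots,p-1\}^2$. The order-preserving map $(Q,r)\mapsto(Q+\Delta,r)$ proves (Y).

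Otherwise, (1) has at most two solutions $r$ for each pair $(Q,Q')$. Fix an order-preserving matching of equal symbols. Call a block $(Q,r)$ *cheap* if fewer than $\mu_\ell$ of its symbols are unmatched. A cheap block has a matched symbol in each of its two separators. Choose one from each. Their partners lie in blocks $(Q',r)$ and $(Q'',r)$ with $Q'\le Q''$.

By monotonicity, at most $(p^2+p)^2$ cheap blocks have $Q'<Q''$. If $Q'=Q''$, the inner string is matched inside a single inner string, so induction forces (1). The pairs $(Q,Q')$ arising in this way form a chain, so there are at most $p^4+(p^2+p)^2$ of them. The number of cheap blocks is therefore at most
$$2p^4+3(p^2+p)^2\le6p^4 .$$
There are $p^5$ blocks, so (N) holds with $\mu_{\ell+1}=p^4(p-6)\mu_\ell$.

The lengths $n_\ell=|\mathsf X_\ell|$ satisfy $n_0=pw$ and $n_{\ell+1}=p^3(p+1)^2(n_\ell+2\mu_\ell)$. Hence
$$n_h\le(p+2h)\kappa^h\mu_h=w(p+2h)\big(p^3(p+1)^2\big)^h .$$
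Also $\mu_h\le|\mathsf T_h|\le n_h$, and the alphabet $\Sigma$ has size $p^2+hp$. Choose the largest $w$ with $|\Sigma|n_h\le k$. The hypothesis gives $w\ge1$. Since $n_h$ is proportional to $w$, we get $n_h\ge k/(2|\Sigma|)$, and so $\mu_h\ge ckh^{-2}\kappa^{-h}$.

**Step 2: from subsequences to reorderings.** Put $\mathsf T=\mathsf T_h(\mathbf 1_T,0)$ and $\mathsf X=\mathsf X_h(e_j,1)$. Case (Y) occurs exactly when $j\in T$.

Let $n=k+|\mathsf T|\le2k$. Fix a multiset of $n$ symbols containing at least $n_h$ copies of each symbol of $\Sigma$. Let the strings $\mathsf T^c$ and $\mathsf X^c$ complete $\mathsf T$ and $\mathsf X$ to this multiset. Take runs $\mathsf Z,\mathsf Z'$ of two fresh symbols, each of length at least $n$, with total length $t-n$. Define
$$v_T=\mathsf Z\,\mathsf T\,\mathsf Z'\,\mathsf T^c,\qquad u_j=\mathsf X^c\,\mathsf Z\,\mathsf X\,\mathsf Z' .$$
All these strings have the same multiset of symbols.

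If $j\in T$, they share the subsequence $\mathsf Z\mathsf T\mathsf Z'$ of length $t-k$. Thus $u_j\circ\pi=v_T$ for some $\pi\in\Pi_k$.

Now let $j\notin T$. A common subsequence that uses both runs cannot use $\mathsf T^c$ or $\mathsf X^c$, so its length is at most $t-k-\mu_h$. One that misses a run has length at most $t-n\le t-k-\mu_h$. Hence, for every $\pi\in\Pi_k$, the strings $u_j\circ\pi$ and $v_T$ differ in at least $\mu_h$ positions.

Encode the symbols as points of $[0,1]$ spaced $1/(|\Sigma|+2)$ apart, and subtract the common mean. All the vectors then have the same norm, so
$$\langle v_T,u_j\circ\pi\rangle=\|v_T\|^2-\tfrac12\|v_T-u_j\circ\pi\|^2 .$$
This is a code with margin $\mu_h/(2t(|\Sigma|+2)^2)$, which proves Proposition 4.1. ∎

**Proof of Theorem 4.2.** For (a), take $p=101$ and the largest permitted $h$. With natural logarithms,
$$23.09<\log\big(p^3(p+1)^2\big)<23.10,\qquad \log(\sqrt2/\kappa)>0.265 .$$
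For large $t$, this gives $N=2^h\le t^{1/30}$ and $\xi\sqrt N\ge t^{0.011}$. Apply Lemma 4.1(a).

For (b), choose $p$ with $\kappa\le2^{\varepsilon/2}$ and put $h=\lceil\log_2(2m)\rceil$. Proposition 4.1 applies for $m\le t^c$ and gives $\xi\ge c'm^{-\varepsilon}$. Apply Lemma 4.1(a) again. ∎

### B.4 Proof of Proposition 4.2

Fix a small absolute constant $\eta>0$. Let $h=\lfloor c_1\log k/\log\log k\rfloor$ and $N=2^h$. Choose a prime $p\in[h/\eta,2h/\eta]$, and put $n=2h+2p$ and $B=p^4$. For small $c_1$ and large $k$,
$$B\ge\log k,\qquad B^{8n+1}\le k .$$
Throughout, $o(1)$ refers to $k\to\infty$.

**Step 1: a protocol with a linear acceptance test.** Identify $[N]$ with $\{0,1\}^h$. Let $Y$ be the multilinear extension of $\mathbf 1_T+e_j$ over $\mathbb F_p$. With $a_0=|T|+3$, the claim $\sum_{z\in\{0,1\}^h}Y(z)^2=a_0$ holds exactly when $j\in T$.

In round $\ell\le h$, a prover sends $Q_\ell\in\mathbb F_p^2$, and then a uniform coin $\omega_\ell\in\mathbb F_p$ is drawn. Put $a_\ell=a_{\ell-1}/2+q_{Q_\ell}(\omega_\ell)$. The new claim is
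$$\sum_{z\in\{0,1\}^{h-\ell}}Y(\omega_1,\dots,\omega_\ell,z)^2=a_\ell .$$
As in Appendix B.3, a true claim can be kept true, while a false claim becomes true with probability at most $2/p$.

After round $h$, the prover sends $\zeta\in\mathbb F_p^{\mathbb F_p}$. Then a fresh uniform coin in $\{0,\dots,p-1\}$ is drawn for each $x\in\mathbb F_p$. The verifier accepts if $\zeta_x=0$ whenever that coin is odd, and
$$\sum_x\zeta_x=1,\qquad\sum_xx\zeta_x=Y(\omega),\qquad\sum_xx^2\zeta_x=a_h .$$
If the last claim is true, the unit vector at $Y(\omega)$ is accepted with probability at least $1/2$. If it is false, any solution of the three equations has at least two nonzero entries. So for $j\notin T$, every strategy is accepted with probability at most
$$2h/p+\big(\tfrac12+\tfrac1{2p}\big)^2\le\tfrac14+3\eta .$$

By inserting unused messages and coins, write the protocol as $n$ steps. Step $\ell$ consists of a message $\Delta_\ell\in\mathbb F_p$ followed by a coin $r_\ell\in\mathbb F_p$. The acceptance test has the form
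$$L_r\Delta=F_T(r)-G_j(r),\tag{2}$$
where the linear map $L_r:\mathbb F_p^n\to\mathbb F_p^{p+3}$ depends only on $r$. This holds because $Y(\omega)$ is a term depending on $T$ plus a term depending on $j$, and $a_h$ is linear in $a_0$ and the messages.

**Step 2: labels for positions.** Number the positions from zero, and choose $e_0$ with $B^{e_0}\le t<B^{e_0+1}$. Put $e_\ell=e_0-8\ell$. Let $\nu$ be the least odd integer $\ge-1$ with $B^{-\nu-4}<k'/t$. If $\nu\ge1$, minimality gives
$$k'\le tB^{-\nu-2}.\tag{3}$$
Define the *coins* and *registers* of position $i$ by
$$r_\ell(i)=\lfloor i/B^{e_\ell}\rfloor\bmod p,\qquad D_\ell(i)=\lfloor i/B^{e_\ell-\nu}\rfloor\bmod p\qquad(1\le\ell\le n).$$
These read distinct base-$B$ digits, since $\nu$ is odd. By (3) and $B^{8n+1}\le k$, all the digit indices lie between $1$ and $e_0-7$. After discarding a final incomplete period of length less than $B^{e_0-6}=o(t)$, these digits are independent and uniform.

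Give position $i$ the table label and the prompt label
$$\big(r,\ L_rD(i)+F_T(r)\big),\qquad\big(r,\ L_rD(i)+G_j(r)\big),\qquad r=r(i).$$
By (2), the table label at $i$ equals the prompt label at $i'$ exactly when their coins agree and the messages $D(i')-D(i)$ are accepted.

**Step 3: completeness.** Let $j\in T$. Represent the honest messages by integers in $[0,p)$, and set
$$s(i)=\sum_\ell\Delta_\ell\big(r_{<\ell}(i)\big)B^{e_\ell-\nu}.$$
The $\ell$-th summand is constant on aligned intervals of length $B^{e_{\ell-1}}$. Therefore
$$\operatorname{Var}(s)\le3np\,tB^{-8-\nu}\le3np\,k'B^{-4}\le k .$$
Adding $s(i)$ to $i$ causes a carry for at most a fraction $np/B+o(1)=o(1)$ of positions. Without a carry, it preserves the coins and adds the honest messages to the registers. So the labels at $i$ and $i+s(i)$ agree for at least $(1/2-o(1))t$ positions.

**Step 4: soundness.** Let $j\notin T$ and $\pi\in\Pi_{k'}$. Take $K$ and $s$ from Lemma A.3(a). An *$\ell$-fiber* is a set of positions obtained by varying $r_\ell,\dots,r_n$ and fixing everything else, including the quotient of each coin digit by $p$. Call it *bad* if $D_\ell(\pi(i))$ is not constant on its intersection with $K$. We claim that bad $\ell$-fibers cover $O(t/p^2)$ positions. Put $W=B^{e_\ell-\nu}$.

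If $\nu=-1$, each fiber lies in an aligned interval of length $pW/B$. The function $\lfloor\pi(i)/W\rfloor$ is nondecreasing on $K$ and increases at most $t/W$ times. Hence bad fibers cover at most $tp/B$ positions.

If $\nu\ge1$, each fiber lies in an aligned interval $I$ of length $B^{e_\ell+1}$. By (3), the intervals on which $s$ oscillates by more than $W/p^2$ have total length at most
$$2k'p^2B^{\nu+1}\le2t/p^2 .$$
On any other interval, fix one value $s_I$ of $s$. Within a fiber, coins above the register change $i$ by multiples of $pW$, and coins below it change $i$ by less than $pW/B$. So the fiber of $i$ can be bad only if $i+s_I$ is within $2W/p^2$ of a multiple of $W$. Since $W\ge B$, this holds on a fraction $O(p^{-2})$ of $I$. The claim follows.

All bad fibers together thus cover $O(nt/p^2)=o(t)$ positions. Now fix everything about a position except its coins. Define a prover who sends, at step $\ell$, the common value of $D_\ell(\pi(i))-D_\ell(i)$ on the part of the current $\ell$-fiber in $K$. If there is no common value, the prover sends zero. This message depends only on earlier coins. Every position of $K$ that has agreeing labels and lies in no bad fiber is an accepted run. By Step 1, at most $(1/4+3\eta+o(1))t$ positions of $K$ have agreeing labels.

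**Step 5: from labels to signs.** Labels are constant on aligned cells of length $B$, and there are $e^{O(p\log p)}$ possible labels. Assign each an independent uniform word in $\{\pm1\}^B$. Form $v_T$ and $u_j$ by writing the corresponding word in each cell.

For $S\subseteq[B]$, let $\partial S$ be twice its number of maximal intervals. Take two distinct labels and sets $S,S'$ of equal size. Match these coordinates of the two words in order. By Hoeffding's inequality, the sum of products exceeds
$$\eta B+C_1(\partial S+\partial S')\tag{4}$$
in absolute value with probability at most $2e^{-\eta^2B/2-\eta C_1(\partial S+\partial S')}$. Moreover,
$$\sum_Se^{-\eta C_1\partial S}\le(1+e^{-\eta C_1})^{B+1}.$$
For large $C_1=C_1(\eta)$, a union bound therefore gives words satisfying (4) for all distinct labels and all $S,S'$. We may also require each word to have sum at most $\eta B$ in absolute value.

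The honest shift maps whole cells to whole cells. Step 3, the bound (4) and Lemma A.3(b) give normalized correlation at least $1/2-\eta-2k/t-o(1)$ when $j\in T$.

When $j\notin T$, the pairs of cells joined by $\pi|_K$ form a chain of length at most $2t/B+2$. Their matched sets have $O(k'+t/B)$ intervals in total. By (4), pairs with different labels contribute at most $2\eta t+O(C_1k')+o(t)$. Positions outside $K$ contribute at most $k'$. By Step 4, for small $\rho_0$ the normalized correlation is at most $1/4+O(\eta)$.

Finally, set $O(\eta t)$ entries of each vector to zero so that its mean vanishes. This changes every normalized correlation by $O(\eta)$. For small $\eta$, we obtain a code with $\tau=1/3$ and $\xi=1/8$. ∎

### B.5 Proof of Proposition 4.3

Put $H=\log k$ and
$$M=\lfloor H^{1/200}\rfloor,\qquad\delta=H^{-0.45},\qquad\beta=H^{0.15},\qquad R=\lceil H^{0.95}\rceil .$$
Let $\lambda_\ell=M^\ell\lambda_0$, and let $h$ be the least integer with $\lambda_h>M$. Then $h=O(H/\log H)$. Subdivide $[0,1)$ into an $M$-ary tree of equal intervals, of depth $h$.

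A *state* at a node $v$ of depth $\ell$ is a pair $\sigma=(a,b)\in\mathbb Z^2$. We use the distance $d_\ell(\sigma,\sigma')=\lambda_\ell\|\sigma-\sigma'\|_1$. Define
$$V_v(\sigma)=\sup_s\big\{\operatorname{avg}_{x\in v}g(x,s(x))-\lambda_\ell\operatorname{Var}(a,s,b)\big\},\qquad W^0_v(\sigma)=-\lambda_\ell|a-b| .$$
The function $V_v$ is $1$-Lipschitz, and $W_v^0\le V_v\le W_v^0+1$. We approach it from below in $R$ rounds. The point is that $R$ is much smaller than the depth.

**Step 1: the approximations.** At a leaf, for $r\ge1$, set
$$W^r_v(a,b)=W^0_v(a,b)+\mathbf 1\{a=b\}\operatorname{avg}_{x\in v}g(x,a).$$

Let $\Gamma_\ell$ be the multiples of $\max\{1,\lfloor(\lambda_\ell H^2)^{-1}\rfloor\}$. Rounding an integer to $\Gamma_\ell$ moves it by at most $H^{-2}/\lambda_\ell$.

At an internal node, an *anchor* is a state $(a,b)\in\Gamma_\ell^2$ with $\lambda_\ell|a-b|\le2M$. An *action* at this anchor is a sequence $A=(a_0,\dots,a_M)$ with $a_0=a$ and $a_M=b$, whose interior entries lie in $\Gamma_{\ell+1}$ and satisfy $\lambda_\ell|a_c-a|\le2M$. Each entry has $H^{O(1)}$ possible values. The action is *straight* if
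$$\lambda_{\ell+1}\big|a_c-a-\tfrac cM(b-a)\big|\le\delta\quad\text{for all }c .$$

Writing $v_1,\dots,v_M$ for the children, put
$$G^r(A)=\frac1M\sum_{c=1}^MW^r_{v_c}(a_{c-1},a_c).$$
Let $\nu_r$ be the distribution on straight actions proportional to $\exp\big(\beta(G^{r-1}+\sum_{1\le j<r}G^j)\big)$. For an anchor $\sigma'$, a state $\sigma$ and $r\ge1$, define
$$S_v^r(\sigma')=\max\Big\{\max_AG^{r-1}(A),\ \mathbb E_{\nu_r}G^r\Big\},$$
$$W^r_v(\sigma)=\max\Big\{W^0_v(\sigma),\ \max_{\text{anchors }\sigma'}\big(S_v^r(\sigma')-d_\ell(\sigma,\sigma')\big)\Big\}.$$
If there is no straight action, omit the expectation.

Induction from the leaves shows that $W_v^r$ is $2$-Lipschitz and
$$W_v^0\le W_v^1\le\dots\le W_v^R\le V_v .\tag{5}$$
Indeed, concatenating paths gives $G^r(A)\le V_v(\sigma')$, and $S_v^{r+1}\ge\max_AG^r(A)\ge S_v^r$.

**Step 2: the loss at one node.** Fix an anchor. Since $G^R-G^0\le1$, every action satisfies
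$$\sum_{r=1}^RS_v^r\ge\sum_{r=1}^RG^r(A)-1.\tag{6}$$
We show that for straight $A$, the loss $1$ improves to $O(H^{-0.1})$.

On straight actions, each $G^r$ oscillates by at most $8\delta$. Let $\nu_r^+$ be proportional to $\exp(\beta\sum_{1\le j\le r}G^j)$ on these actions, with normalizer $Z_r$. Jensen's inequality gives $\log(Z_r/Z_{r-1})\le\beta\,\mathbb E_{\nu_r^+}G^r$. Since $\log Z_0=O(M\log H)$, summing yields
$$\sum_r\mathbb E_{\nu_r^+}G^r\ge\sum_rG^r(A)-O(M\log H/\beta).$$

The distribution $\nu_r^+$ is $\nu_r$ tilted by $e^{\beta D_r}$, where $D_r=G^r-G^{r-1}\ge0$. The oscillation of $\beta D_r$ is $o(1)$. The total variation distance between the two distributions is thus at most
$$\mathbb E_{\nu_r}\big(e^{\beta(D_r-\min D_r)}-1\big)\le2\beta\,\mathbb E_{\nu_r}D_r .$$
So replacing $\nu_r^+$ by $\nu_r$ loses at most $16\beta\delta\,\mathbb E_{\nu_r}D_r$.

Consecutive distributions $\nu_r,\nu_{r+1}$ differ by the tilt $e^{\beta(2G^r-G^{r-1})}$, and hence by $O(\beta\delta)$ in total variation. Summation by parts gives
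$$\sum_r\mathbb E_{\nu_r}D_r=\mathbb E_{\nu_R}G^R-\mathbb E_{\nu_1}G^0+\sum_{r<R}(\mathbb E_{\nu_r}-\mathbb E_{\nu_{r+1}})G^r\le1+8\delta+O(R\beta\delta^2).$$
The total loss for a straight action is therefore
$$O\big(M\log H/\beta+\beta\delta+R\beta^2\delta^3\big)=O(H^{-0.1}).\tag{7}$$

**Step 3: accuracy at the root.** Let $s$ be within $1/H$ of optimal. Then $\lambda_0\operatorname{Var}(a,s,b)=O(1)$. Give each node the state $(a_v,b_v)$ formed by the values of $s$ at its endpoints, using $a$ at $0$ and $b$ at $1$. Along a uniform random branch, the quantities
$$f_\ell=\lambda_\ell(b_v-a_v),\qquad w_\ell=\lambda_\ell\operatorname{Var}(a_v,s|_v,b_v),\qquad \operatorname{val}_\ell=\operatorname{avg}_{x\in v}g(x,s(x))-w_\ell$$
are martingales, and $|f_\ell|\le w_\ell$.

Stop when $w_\ell>M$, or at a leaf. By the maximal inequality, the first event has probability $O(1/M)$. Since $w_{\ell+1}\le Mw_\ell$, the stopped $f_\ell$ is bounded by $M^2$. Its squared increments therefore have total expectation at most $M^4$.

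Call a node *bent* if the increment of $f$ at some child exceeds $\delta/(2M)$ in absolute value. A bent node has conditional variance at least $\delta^2/(4M^3)$. So the expected number of bent nodes before stopping is at most
$$4M^7/\delta^2=O(H^{0.935})=o(R).$$

At a node before stopping, round its state to $\Gamma_\ell$ and the interior endpoint values of its children to $\Gamma_{\ell+1}$. This gives an anchor and an action, and changes the relevant values by $O(MH^{-2})$. If the node is not bent, the action is straight. Indeed, the deviations in the definition of straightness are partial sums of the children's increments, up to rounding errors $O(MH^{-2})=o(\delta)$.

Let $\bar W_v=R^{-1}\sum_{r=1}^RW_v^r(a_v,b_v)$. By (6) and (7),
$$\bar W_v\ge\frac1M\sum_c\bar W_{v_c}-\frac{\mathbf 1\{v\text{ bent}\}}R-O\big(H^{-0.1}/R+MH^{-2}\big).$$
These errors have expected sum $o(1)$ along the branch. At a stopping node with $w_\ell>M$, we have $\bar W_v\ge\operatorname{val}_\ell-1$. At any other stopping node, $w_h\le M<\lambda_h$ forces zero variation, so $\bar W_v=\operatorname{val}_h$. Together with (5), this proves
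$$V-o(1)\le W^R_{\rm root}(a,b)\le V .$$

**Step 4: sampling.** Let $q=C_2\log H$, with $C_2$ large. For each family of $H^{O(1)}$ errors below, the $L^q$ norm of their maximum is then at most twice their largest $L^q$ norm.

We claim that for every $\varepsilon\in(0,1]$, a sample of at most $A_{\ell,r}\varepsilon^{-4}$ points, where
$$A_{\ell,r}=(C_3q)^{h-\ell+1}H^{9r},$$
estimates $W_v^r(a,b)$ with $L^q$ error $\varepsilon$ at each state with $\lambda_\ell|a-b|\le4M^2$. The same sample serves all these states, and its law does not depend on $g$. Round zero needs no samples, and ordinary Monte Carlo handles leaves.

At an internal node, only anchors within distance $1+4M^2$ of the state can matter, since $S_v^r\le1$. There are $H^{O(1)}$ of them. Their actions involve $H^{O(1)}$ child states, all covered by the induction hypothesis.

First estimate all rounds before $r$, at all children, to accuracy $\varepsilon H^{-2}$. Since $MR\le H$, this costs at most $H^9A_{\ell+1,r-1}\varepsilon^{-4}$. A uniform error $e$ in these values changes $\max_AG^{r-1}$ by at most $e$. It changes $\nu_r$ by $O(\beta Re)$ in total variation, and hence changes $\mathbb E_{\nu_r}G^r$ by $O(\beta R\delta e)$. These errors are $o(\varepsilon)$ in $L^q$.

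Next condition on the estimated distribution $\hat\nu_r$. Up to a known term, $\mathbb E_{\hat\nu_r}G^r$ is the mean over children of
$$y_c=\mathbb E_{\hat\nu_r}\big(W^r_{v_c}-W^0_{v_c}\big)(a_{c-1},a_c)\in[0,1].$$
By Minkowski's inequality, a fresh sample at child $c$ estimates $y_c$ as accurately as it estimates each state. Lemma A.4 now gives error $\varepsilon/4$ at cost $CqA_{\ell+1,r}\varepsilon^{-4}$. Only the weights $\hat\nu_r$ depend on the anchor or on earlier answers. The sampled points do not.

Taking the maximum over anchors keeps the error below $\varepsilon$. The total cost is at most $(Cq+1)A_{\ell+1,r}\varepsilon^{-4}$, which proves the claim. Finally,
$$\log A_{0,R}=O(h\log q+R\log H)=O(H\log\log H/\log H).$$
Together with Step 3, this proves the proposition. ∎

### B.6 Proof of Theorem 4.3(b)

Fix a small $\eta>0$ and round as in Appendix B.1, leaving a finite set $E$ of pair types. Up to $O(\eta)$, the loss on any reordered prompt is $\Phi(\mu)$, where $\mu$ is its histogram. The function $\Phi$ is $K_0$-Lipschitz in total variation distance, with $K_0$ independent of $\eta$.

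For a shift $s$, let $\mu(s)$ be the histogram of the pairs $(z_{i+s(i)},P_i)$, reading out-of-range tokens as one fixed token. We may assume $|s|\le t$. If $\rho$ is small, Lemma A.3 lets us pass between reorderings and shifts at a cost $O(\eta)$ in the loss.

**A surrogate loss.** Split $[t]$ into $J=\lceil2(|E|+1)/\eta\rceil$ nearly equal intervals $I_j$. Let $\sigma=(\sigma_0,\dots,\sigma_J)$ be an integer vector with $\sigma_0=\sigma_J=0$ and $|\sigma_j|\le k$. Put
$$b_\sigma(s)=\frac1{2k}\sum_j\operatorname{Var}(\sigma_{j-1},s|_{I_j},\sigma_j)\ \ge\ \frac{\operatorname{Var}(s)}{2k}.$$
For $\varphi\in[0,1]^E$ and $\tau\in[\eta,1/(\alpha-1)]$, define
$$V(\sigma,\varphi,\tau)=\max_s\{\langle\varphi,\mu(s)\rangle-\tau b_\sigma(s)\},$$
$$\psi_\sigma(\mu)=\max_{\varphi,\tau}\big(\langle\varphi,\mu\rangle-\tau-V(\sigma,\varphi,\tau)\big)_+,\qquad \ell^*=\max_{\sigma,\mu}\{\Phi(\mu)-K_0\psi_\sigma(\mu)\}.$$
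Here $\mu$ ranges over the simplex. We claim
$$\ell_{\mathcal A_k}-O(\eta)\le\ell^*\le\ell_{\mathcal A_{\lfloor\alpha k\rfloor}}+O(\eta).\tag{8}$$

For the first inequality, let $\operatorname{Var}(s)\le2k$. For $0<j<J$, take $\sigma_j$ to be the last value of $s$ on $I_j$. Then $b_\sigma(s)\le1$, so $\psi_\sigma(\mu(s))=0$ and $\ell^*\ge\Phi(\mu(s))$.

For the second, fix $\sigma,\mu$ and write $\psi=\psi_\sigma(\mu)$. If $\psi\ge1$, then $\Phi(\mu)-K_0\psi\le\Phi(\mu(0))$ and we are done. Otherwise, the minimax theorem gives a point $(\mu',b)$ in the convex hull of the points $(\mu(s),b_\sigma(s))$ such that
$$\langle\varphi,\mu-\mu'\rangle+\tau(b-1)\le\psi\qquad\text{for all }\varphi,\tau .$$
Taking $\tau=\eta$ shows that $\mu'$ is within $\psi+\eta$ of $\mu$. Taking $\varphi=0$ and $\tau=1/(\alpha-1)$ shows that $b\le\alpha$.

The points $(\mu(s),b_\sigma(s))$ form a Minkowski sum over the $J$ intervals. By Shapley–Folkman, $(\mu',b)$ uses a single path on all but $|E|+1$ intervals. On each exceptional interval, use the constant path $\sigma_{j-1}$, which has the least possible variation. The resulting $s$ has $\operatorname{Var}(s)\le2\lfloor\alpha k\rfloor$, and $\mu(s)$ is within $\eta$ of $\mu'$. Hence $\Phi(\mu)-K_0\psi\le\Phi(\mu(s))+O(\eta)$, which proves (8).

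**Complexity of the surrogate.** The value $V(\sigma,\varphi,\tau)$ is a weighted sum of $J$ instances of Proposition 4.3, with columns
$$g(i,n)=\varphi(z_{i+n},P_i),\qquad n\in\mathbb Z .$$
Treating a position as a cell of $[0,1)$ changes nothing. Replacing a path inside a cell by its best value there cannot lower the score or increase the variation.

Since $\tau\ge\eta$, optimal paths have bounded $b_\sigma(s)$. Thus $V$ is Lipschitz in $(\sigma/k,\varphi,\tau)$, with a constant independent of $k$ and $t$. Apply Proposition 4.3, with a sufficiently small fixed $\varepsilon$, on a net of constant size. This estimates $V$ uniformly, and hence $\ell^*$, with expected error $O(\eta)$.

The estimate reads $Q=k^{O(\log\log\log k/\log\log k)}$ rounded rows of the table. Their locations are independent of the prompt and of the model. Clip the estimate to the bounded range of $\ell^*$. By Lemma A.2, the surrogate class has RC at most $O(\eta)+C_\eta\sqrt{Q/m}$. Then (8) and symmetrization give
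$$\operatorname{Gap}_m(\mathcal A_k,\mathcal A_{\lfloor\alpha k\rfloor})\le O(\eta)+2C_\eta\sqrt{Q/m}.$$
Choose $\eta$ small relative to $\gamma$, and then take $m$ at least a large constant times $Q$. ∎
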